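# Exponential Lower Bounds for Inference of Concatenation–Plus Expressions from Positive Data

Claude

*Autonomous unpublished manuscript*

We consider the languages described by regular expressions over {0, 1} whose only operators are concatenation and Kleene plus. Angluin (1980) showed that this family is inferrable from positive data because each string lies in only finitely many of its members. We prove that the exponential bounds given by this argument are optimal up to the constant in the exponent. Every device that infers the family, computable or not, changes its guess $2^{\Omega(n)}$ times on some presentation whose first string has length at most $n$. There are expressions of size at most $n$ for which every telltale set contains $2^{\Omega(n)}$ strings of length $2^{\Omega(n)}$. We also show that inclusion and equivalence for these expressions are PSPACE-complete.

## 1. INTRODUCTION

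In the model of Gold (1967), a device reads an enumeration of an unknown language and makes guesses, which must eventually settle on that language. Angluin (1980) showed that success depends on *telltales*. A telltale for a language $L$ is a finite subset of $L$ contained in no proper sublanguage of $L$ that belongs to the family. Her Corollary 2 supplies telltales whenever each string lies in only finitely many languages of the family, a property called finite thickness by Wright (1989). The proof eliminates the competing languages one at a time. It is natural to ask how much of this work is necessary.

We answer this question for Example 3 of her paper, the regular expressions over $\{0,1\}$ built from concatenation and Kleene plus. The example lies at the boundary of what can be inferred: her Example 2 shows that inference is impossible if plus is replaced by star. A string of length $n$ lies in at most $2^{O(n)}$ languages of the family, and this gives exponential upper bounds on the size of telltales and on the number of changes of guess.

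One might expect these bounds to be far from the truth. The expressions have no union, and no part of them is optional. The shortest string of a language spells out its expression, except for the placement of the plus signs. In particular, one cannot use the usual way of making a family hard, which is to write down an expression for "everything except this string."

The closest earlier lower bounds known to us concern richer descriptions. De la Higuera (1997) shows that nondeterministic automata cannot be identified from characteristic samples of polynomial size. Bex, Gelade, Neven, and Vansummeren (2010, Theorem 3.2) show that exponentially many positive examples are needed for deterministic expressions with boundedly many occurrences of each symbol. Their expressions use union and a growing alphabet, and the necessary examples have linear length. Martens, Neven, and Schwentick (2009) show that inclusion is coNP-complete for concatenations of symbols and factors $w^+$, where $w$ is a string; their PSPACE lower bounds use union. Changes of guess in families of finite thickness are studied by Ambainis, Jain, and Sharma (1999), and are related to inclusion chains by Luo and Schulte (2006).

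Our first result exhibits two fixed expressions whose $2^m$ products of length $m$ form a strict inclusion chain, in lexicographic order. It follows that every inference device can be forced to change its guess exponentially often. We next show that it is PSPACE-complete to decide whether an expression $e$ is equivalent to $e^+$. Finally, we construct languages whose telltales must contain exponentially many exponentially long strings. As a corollary, when strings are drawn with probability proportional to $4^{-\text{length}}$, doubly exponentially many examples are necessary and sufficient.

## 2. DEFINITIONS AND UPPER BOUNDS

A *plus expression* is built from the symbols 0 and 1 by concatenation and the operator $^+$. We use the same notation for an expression and its language, and $e^k$ abbreviates $k$ concatenated copies of $e$. Union, star, and the empty string $\varepsilon$ are used only in describing sets. The family of languages of plus expressions is denoted by $\mathcal P$.

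The *size* of an expression $e$ is its number of occurrences of 0 and 1. Erasing the operators from $e$ leaves the unique shortest string of its language, denoted by $w(e)$. Thus size is a property of the language, and a language containing a string of length $n$ has size at most $n$.

A *presentation* of $L$ is an infinite sequence whose set of terms is $L$. An *inference device* is any function, computable or not, from finite sequences of strings to languages. It *infers* $\mathcal P$ if, on every presentation of every $L\in\mathcal P$, all but finitely many of its guesses equal $L$. A *change of guess* is a change in the language guessed. Our lower bounds therefore do not depend on how guesses are written.

For $a\ge1$ the string $\langle a\rangle=0^a1$ is called a *block*. We write
$$N=01,\qquad X=0^+1 .$$
Thus $X$ describes an arbitrary block, and $0^aX$ describes the blocks $\langle b\rangle$ with $b>a$.

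We use two facts from Angluin (1980).

* Each language of size $n$ in $\mathcal P$ has an expression of length at most $10n$ (Example 3).
* Some inference machine infers $\mathcal P$ while always guessing a language of $\mathcal P$ that contains the strings read, and abandons a guess only when it fails to contain one of them (Theorem 5 and the discussion after it).

**PROPOSITION 1.**

(i) *Each $L\in\mathcal P$ of size $n$ has a subset $T$, consisting of $2^{O(n)}$ strings of length $2^{O(n)}$, such that every language of $\mathcal P$ containing $T$ contains $L$. In particular, $T$ is a telltale for $L$.*

(ii) *Some inference machine infers $\mathcal P$ with $2^{O(n)}$ changes of guess on every presentation whose first string has length at most $n$.*

(iii) *Inclusion and equivalence of plus expressions are in* PSPACE.

*Proof.* By the first fact, there are $2^{O(n)}$ languages of size at most $n$. Each is accepted by a nondeterministic automaton with at most $n+1$ states, constructible in polynomial time from an expression. This gives (iii), by the usual polynomial-space test for inclusion of automata.

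For (i), put into $T$ the shortest string $w$ of $L$. For each $L'\in\mathcal P$ with $w\in L'$ and $L\not\subseteq L'$, add a shortest string of $L-L'$. By the subset and product constructions, this string has length less than $(n+1)2^{n+1}$.

For (ii), take the machine of the second fact. All its guesses contain the first string, and it never returns to an abandoned language. ∎

## 3. CHANGES OF GUESS

In this section we construct a binary counter whose value is read by language inclusion.

**THEOREM 1.** *There are plus expressions $P_0$ and $P_1$, both with shortest string $(01)^{20}$, such that for all $m\ge1$ and all $c,d\in\{0,1\}^m$, if $c$ precedes $d$ lexicographically then*
$$P_{c_1}P_{c_2}\cdots P_{c_m}\ \subsetneq\ P_{d_1}P_{d_2}\cdots P_{d_m}.$$

*Proof.* Define
$$C=\bigl(((010^+)^+\,10^+)^+\,1\bigr)^+,\qquad D=C\,N^+X,$$
$$A=XXN^3,\qquad B=NXN^4,$$
$$Y_0=A\,B\,XN^3,\qquad Y_1=A^+B^+XN^3,$$
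and let $P_i=DY_i$. The shortest strings of $D$ and $Y_i$ are $N^5$ and $N^{15}$. All these languages consist of strings of blocks, and in this proof positions are counted in blocks. A block other than $N$ is called a *mark*.

The idea is that the string $N^5$ acts as a carry. The expression $Y_1$ can always be reduced to $Y_0$ by handing a surplus to its left neighbor $D$. The expression $D$ either absorbs the surplus or hands on exactly $N^5$. The carry travels left until it meets a $P_0$, which it turns into a $P_1$.

*The expression $D$.* The language $C$ consists of the nonempty strings of blocks that lead from state 0 to state 0 in the following nondeterministic automaton.

| state | on $N$ | on a mark |
|---|---|---|
| 0 | 1 | no move |
| 1 | 2 | 1 or 2 |
| 2 | 0 | 0 or 1 |

To see this, let the state record which of the three 1's of $C$ was read last, with state 0 for the third 1 and for the start. After either factor $0^+$, we may return to the first 0 of $C$. This adds one more 0 to the current block and leads to state 1, so it is possible exactly when that block is a mark.

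We need two consequences.

(a) *If a string of blocks ends in $N^3$ and has its first mark at a position $t\not\equiv1\pmod3$, then it belongs to $D$.*

Indeed, the first mark is read in state 1 or 2, and leaves two states reachable. At least two states remain reachable thereafter, since $N$ permutes the states and any two states include 1 or 2. Write the string as $vN^3$. After $v$, state 0 or state 2 is reachable, so $v$ or $vN$ belongs to $C$. The remaining blocks belong to $N^+X$.

(b) *If a string of $D$ has its first mark at a position $t\equiv1\pmod3$, then that mark is its last block.*

Indeed, $C$ would have to read the mark in state 0, and $N^+$ cannot read it.

*Propagating the carry.* Let $I=\{\varepsilon,N^5\}$, and let $Z$ consist of $\varepsilon$ and all strings of blocks ending in $N^3$. We claim that
$$DZ\subseteq ID. \tag{1}$$
Let $v=yz$ with $y\in D$ and $z\in Z-\{\varepsilon\}$. If $v$ has no mark, then $v=N^j$ with $j\ge5$, so $v\in D$. Otherwise let $t$ be the position of its first mark. If $t\not\equiv1\pmod 3$, then $v\in D$ by (a). Suppose $t\equiv1\pmod3$. Since $y$ has at least five blocks, (b) excludes $t=1$ and $t=4$. Hence $t\ge7$ and $v=N^5v'$, where $v'$ has its first mark at position $t-5\equiv2\pmod3$. By (a), $v'\in D$. This proves (1).

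Next let $E=NXN^3$. Then $Y_0=AEE$ and $N^5\in E\subseteq A$, so
$$Y_0N^5\subseteq AAEE=AY_0\subseteq Y_1. \tag{2}$$
Also $B\subseteq NA$. Therefore $A^aB^bXN^3$ is contained in $A^{a-1}Y_0$ if $b=1$, and in $A^aB^{b-2}N\,Y_0$ if $b\ge2$. Thus $Y_1\subseteq ZY_0$. Using (2) and $ZA\subseteq Z$, we obtain
$$Y_1I\subseteq ZY_0I\subseteq ZY_0. \tag{3}$$

From (2) and $Y_0\subseteq Y_1$ we get $P_0I\subseteq P_1$. From (3) and (1) we get $P_1I\subseteq IP_0$. Induction on $k$ gives $P_1^k\subseteq IP_0^k$, and consequently
$$P_0P_1^k\subseteq P_0IP_0^k\subseteq P_1P_0^k\qquad(k\ge0).$$
This says that adding one to the binary numeral $c$ can only enlarge the language. It remains to show that the inclusions are proper.

*Separating the languages.* Let $M=001$, and define
$$y_0=N^6M\cdot MMN^3\cdot NMN^4\cdot MN^3,$$
$$y_1=N^6M\cdot MMN^3\cdot(NMN^4)^2\cdot MN^3 .$$
Then $y_i\in P_i$. We claim that, for every string $s$,

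(c) *the only prefix of $y_is$ in $P_i$ is $y_i$, and no prefix of $y_1s$ is in $P_0$.*

By (b), the only prefixes of $y_is$ in $D$ are $N^5$, $N^6$, and $N^6M$. In the first two cases the remainder has a mark as its third block, so it cannot begin with a string of $A$. Hence $D$ must read exactly $N^6M$. All strings of $Y_0$ have fifteen blocks, which proves the assertion for $y_0$.

For $y_1$, the remainder has marks at positions 13 and 18. Suppose a prefix of it belongs to $A^aB^bXN^3$. If $a\ge2$, or if $a=b=1$, this expression requires $N$ at position 13. If $a=1$ and $b\ge3$, it requires $N$ at position 18. Hence $(a,b)=(1,2)$, which proves (c).

Now let $c$ precede $d$, and let $j$ be the first place where they differ, so that $c_j=0$ and $d_j=1$. The string $y_{d_1}\cdots y_{d_m}$ belongs to $P_{d_1}\cdots P_{d_m}$. If it belonged to $P_{c_1}\cdots P_{c_m}$, then by (c) the first $j-1$ factors would read exactly $y_{d_1},\dots,y_{d_{j-1}}$. The next factor $P_0$ would then have to read a prefix of a string beginning with $y_1$, contrary to (c). ∎

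The standard argument for ascending chains now shows that Proposition 1(ii) is optimal up to the constant in the exponent.

**COROLLARY 1.** *Let $m\ge1$. Every device that infers $\mathcal P$ makes at least $2^m-1$ changes of guess on some presentation that begins with $(01)^{20m}$ and presents a language of size $40m$.*

*Proof.* Let $L_1\subsetneq\cdots\subsetneq L_{2^m}$ be the chain of Theorem 1. Each member has shortest string $(01)^{20m}$. Present this string first. For $i=1,\dots,2^m$ in turn, continue with a presentation of $L_i$ until the device guesses $L_i$. It must do so, because all the earlier strings belong to $L_i$. Finally, complete the sequence to a presentation of $L_{2^m}$. ∎

## 4. TESTING INCLUSION

In this section we show how a plus expression can absorb all incorrect descriptions of a computation. The construction is used again in Section 5.

The use of incorrect computations is due to Meyer and Stockmeyer (1972), who take a union over the possible errors. In place of union we slide a concatenation along a row of dummy strings. This device is used by Miklau and Suciu (2004) and by Martens, Neven, and Schwentick (2009).

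A *record* is a nonempty string of blocks followed by one additional 1. A concatenation of records decomposes uniquely, since records end exactly at the occurrences of 11. The *interior* of a record is its sequence of blocks with the first and last omitted.

A *template* is a nonempty concatenation of expressions of the forms $\langle a\rangle$, $X$, and $0^aX$. Given templates $\pi_1,\dots,\pi_k$, let
$$F_i=X^+\pi_iX^+1 .$$
A record is *faulty* if it belongs to some $F_i$, that is, if a template matches consecutive blocks of its interior. Otherwise it is *sound*.

**LEMMA 1.** *From templates $\pi_1,\dots,\pi_k$ of total size $\sigma$ we can construct, in polynomial time, a plus expression $Q$ of size $O(k\sigma)$ such that*

(i) *every string of $Q$ is a concatenation of faulty records, and*

(ii) *$QrQ\subseteq Q$ for every faulty record $r$.*

*Proof.* The record $t=N\,w(\pi_1)\cdots w(\pi_k)\,N1$ belongs to every $F_i$. Let
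$$W=(t^+F_1F_2\cdots F_k)^+,\qquad Q=t^kWt^k .$$
The size bound and (i) are immediate. If $r\in F_i$, then
$$t^krt^k=t^{k-i+1}\,(t^{i-1}rt^{k-i})\,t^i\in t^+F_1\cdots F_k\,t^i\subseteq Wt^i .$$
Since $t^iW\subseteq W$ and $WW\subseteq W$, we have $Wt^krt^kW\subseteq W$. This gives (ii). ∎

Fix a deterministic one-tape Turing machine. We assume that it accepts by entering a special state while scanning a blank, and that after halting it repeats its last configuration forever.

Consider a computation confined to $\ell\ge1$ squares. Write each configuration $\kappa_j$ as a string of $\ell$ symbols, with the state attached to the scanned symbol, and let
$$\gamma=\#\kappa_0\#\kappa_1\#\kappa_2\cdots.$$
Identify the alphabet of $\gamma$ with $\{1,\dots,K\}$. There is a function $f$ such that
$$\gamma_{i+\ell+1}=f(\gamma_{i-1},\gamma_i,\gamma_{i+1})\qquad(i\ge2).$$
Both $K$ and $f$ depend only on the machine. The symbol $\alpha$ representing the accepting state on a blank occurs infinitely often in $\gamma$ if the machine accepts, and never otherwise.

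Each symbol $a$ has two codes, the *low* block $\langle a\rangle$ and the *high* block $\langle a+K\rangle$. We use the following templates:

1. $0^{2K}X$;
2. $\langle a\rangle\langle b\rangle$, for all $a,b\le K$;
3. $\langle a\rangle\langle b\rangle\langle c\rangle X^{\ell-1}\langle d\rangle$, for all $a,b,c,d\le2K$ such that the symbol coded by $\langle d\rangle$ is not the value of $f$ on the symbols coded by $\langle a\rangle,\langle b\rangle,\langle c\rangle$.

The number of templates is constant, so the expression $Q$ of Lemma 1 has size $O(\ell)$. Let $J$ be the block $N$ followed by the high codes of the symbols of $\#\kappa_0\#$, and let
$$G=X^+\langle\alpha+K\rangle X1 .$$

**LEMMA 2.** *Let $g$ be a record. Then the record $Jg$ is sound if and only if its interior codes a prefix of $\gamma$ and has no two consecutive low blocks.*

*Proof.* Avoiding template 1 means that every interior block is a code. Avoiding the templates 2 means that no two consecutive interior blocks are low. The first $\ell+2$ interior blocks code $\#\kappa_0\#$. By induction on the position, avoiding the templates 3 means that each later interior block codes the corresponding symbol of $\gamma$. ∎

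**THEOREM 2.** *It is* PSPACE*-complete to decide, given a plus expression $e$, whether $e$ and $e^+$ describe the same language. Hence inclusion and equivalence of plus expressions are* PSPACE*-complete, even for pairs with the same shortest string.*

*Proof.* Membership in PSPACE is Proposition 1(iii). Take a machine that decides a PSPACE-complete set in polynomial space. Given an input, construct $e=JGQ$ in polynomial time.

If the machine does not accept, then every record in $JG$ is faulty, by Lemma 2. Lemma 1(ii) gives $ee\subseteq e$, so $e^+=e$.

If the machine accepts, then $JG$ contains a sound record $r$: use the high codes of a sufficiently long prefix of $\gamma$ ending in $\alpha$ as the interior. With $q=w(Q)$, the string $rqrq$ belongs to $e^+$. It does not belong to $e$, because in a string of $e$ every record after the first is faulty.

Since PSPACE is closed under complement, the theorem follows. ∎

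## 5. SIZE OF TELLTALE SETS

We now show that both bounds in Proposition 1(i) are attained, up to the constant in the exponent, by the same language. As in Bex et al. (2010), we give a language many sublanguages whose omissions are disjoint. The difficulty is that our expressions cannot name the strings to be omitted, and that iteration tends to let a single string exhibit many omissions at once.

**THEOREM 3.** *For every $m\ge2$ there are languages $U$ and $U_x$ $(x\in\{0,1\}^m)$ in $\mathcal P$, all with the same shortest string, of length $O(m)$, such that*

(i) *$U_x\subsetneq U$ for every $x$,*

(ii) *the sets $U-U_x$ are pairwise disjoint, and*

(iii) *every string in any $U-U_x$ has length greater than $2^m$.*

*Consequently every telltale for $U$ contains at least $2^m$ strings of length greater than $2^m$.*

*Proof.* We use the construction of Section 4 for a machine that counts in binary on $m$ squares between two endmarkers, and accepts after at least $2^m$ steps. Thus $\ell=m+2$, and $Q$ and $J$ have size $O(m)$. Put $Q'=QJ$. By Lemma 1(ii),
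$$Q'gQ'\subseteq Q'\quad\text{whenever $Jg$ is a faulty record.} \tag{4}$$

For $1\le i\le3m$ let
$$G_i=X^{i-1}(0^KX)\,G .$$
For $S\subseteq\{1,\dots,3m\}$ let $G_S=\bigcup_{i\in S}G_i$.

Call $g$ *good* if $g\in G$ and $Jg$ is sound. By Lemma 2, the interior of $Jg$ then codes a prefix of $\gamma$ that reaches $\alpha$. So $g$ has more than $2^m(m+3)-(m+4)$ blocks, and this number is at least $\max(2^m,\,3m+3)$. Hence, for good $g$ and $1\le i\le 3m$,
$$g\in G_i\iff\text{the $i$th block of $g$ is high.} \tag{5}$$

*The expressions.* Given $S$, define $H_1,\dots,H_{3m}$ as follows. Let $H_1$ be $(G_1Q')^+$ if $1\in S$, and $G_1Q'$ otherwise. For $i>1$, let $H_i$ be $(XH_{i-1})^+$ if $i\in S$, and $XH_{i-1}$ otherwise. Since $XG_{i-1}=G_i$ and $(uv^*)^+=u(u\cup v)^*$, induction gives
$$H_i=G_iQ'\,\bigl(G_{S\cap\{1,\dots,i\}}\,Q'\bigr)^* .$$
Thus nested plus signs provide the union $G_S$ at no cost in size.

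Let $R=X^+1\,Q'$, and define
$$e_S=H_{3m}\,\bigl((RR)^+R\bigr)^+ .$$
These expressions have size $O(m)$ and differ only in their plus signs, so they have the same shortest string. The last factor describes the union of the $R^r$ with $r=3$ or $r\ge5$. The missing exponent 4 is what will make the omissions disjoint. Let
$$\Lambda=G_{3m}Q'\Bigl(R^3\cup\bigcup_{r\ge5}R^r\Bigr).$$
We claim that
$$e_S=\Lambda\ \cup\bigcup_{g\in G_S,\ g\text{ good}}G_{3m}Q'\,gQ'\,R^3. \tag{6}$$

The right side is clearly contained in $e_S$. Conversely, a string of $e_S$ belongs to $G_{3m}Q'(G_SQ')^jR^r$ for some $j\ge0$, with $r=3$ or $r\ge5$. Since $G_SQ'\subseteq R$, it belongs to $\Lambda$ unless $j=1$ and $r=3$. In that case it belongs to $G_{3m}Q'gQ'R^3$ for some $g\in G_S\subseteq G$. If $g$ is not good, then (4) places the string in $\Lambda$. This proves (6).

For $x\in\{0,1\}^m$ let
$$S(x)=\{3j-2+x_j:1\le j\le m\}.$$
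No $S(x)$ contains two consecutive integers, but $S(x)\cup S(x')$ does whenever $x\ne x'$. Define $U=e_{\{1,\dots,3m\}}$ and $U_x=e_{S(x)}$. By (6), $U_x\subseteq U$.

*Proof of* (ii) *and* (iii). Let $s\in U-U_x$. By (6), $s\in G_{3m}Q'gQ'R^3$ for some good $g\notin G_{S(x)}$. In particular $|s|>2^m$.

By (5), the blocks of $g$ at all positions of $S(x)$ are low. Let $x'\ne x$. The first $3m$ blocks of $g$ lie in the interior of the sound record $Jg$, so no two consecutive ones are low. Hence $g$ has a high block at some position of $S(x')$. By (5) and (6), $s\in U_{x'}$. This proves (ii) and (iii).

*Proof of* (i). By Lemma 2 there is a good $g_x$ whose first $3m$ blocks are low exactly at the positions of $S(x)$. Since $3m\notin S(x)$, we have $g_x\in G_{3m}$, while $g_x\notin G_{S(x)}$. Let $q=w(Q)$, and let $\rho$ be the number of records in $q$. Every string of $Q$ has at least $\rho$ records. By (6), the string
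$$s_x=(g_x\,q\,J)^5$$
belongs to $U$. It consists of $5(\rho+1)$ records followed by $J$, and four of the records after the first are sound. We check that it belongs to none of the sets making up $U_x$ in (6).

* A string of $G_{3m}Q'R^r$ with $r\ge5$ has at least $6(\rho+1)$ records.
* A string of $G_{3m}Q'R^3$ has at most three sound records after the first, by Lemma 1(i).
* If $s_x\in G_{3m}Q'gQ'R^3$, then each of the five occurrences of $Q$ must read exactly $\rho$ records. Comparing the records in place $\rho+2$ gives $g=g_x$, which is not in $G_{S(x)}$.

Hence $s_x\notin U_x$, which proves (i).

A telltale for $U$ must meet every set $U-U_x$, so the final assertion follows. ∎

For $L\in\mathcal P$, let $\mu_L$ be the distribution on $L$ that gives each string $s$ probability proportional to $4^{-|s|}$.

**COROLLARY 2.** *The number of independent examples from $\mu_L$ that is necessary and sufficient to identify every $L\in\mathcal P$ of size at most $n$ exactly, with probability at least $2/3$, is $2^{2^{\Theta(n)}}$.*

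*Proof.* Each string of the set $T$ in Proposition 1(i) has probability at least $2^{-2^{O(n)}}$. Hence $2^{2^{O(n)}}$ examples include all of $T$ with probability at least $2/3$. In that event $L$ is the least language of $\mathcal P$ containing the examples.

For the lower bound, take $m=\Omega(n)$ such that the languages of Theorem 3 have size at most $n$, and fix $x$. The total weight of $U$ is at least $4^{-n}$, and that of $U-U_x$ is at most $\sum_{j>2^m}2^{-j}$. So
$$\delta=\mu_U(U-U_x)\le2^{2n-2^m}.$$
The distribution $\mu_{U_x}$ is $\mu_U$ conditioned on $U_x$. A method that identifies $U_x$ from $r$ examples therefore answers $U_x$ with probability at least $\frac23(1-r\delta)$ when the true language is $U$. This probability must be at most $\frac13$, so $r\ge1/(2\delta)$. ∎

## 6. REMARKS

The lower bounds on changes of guess and on telltales hold in every family that includes the languages constructed, since enlarging a family destroys neither a chain nor a sublanguage.

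Two symbols are needed for these bounds. Over the alphabet $\{0\}$, the lengths of the strings in a language of size $n$ are $n$ plus the nonnegative integer combinations of the sizes of its iterated subexpressions. Those sizes are at most $n$. Hence the strings of length at most $2n$ form a telltale, and a chain of languages of size $n$ has at most $n+1$ members.

Plus signs are nested to depth at most four in Theorems 1 and 2, but to a depth that grows with $m$ in Theorem 3. We have not determined the least depths that suffice, or the best constants in the exponents.

Angluin finds a minimal language of $\mathcal P$ containing a given sample by testing inclusions among the candidates, and Theorem 2 shows that such tests are PSPACE-complete in general. It does not show that every method of finding some minimal language is hard. The complexity of that search problem remains open.
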